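# Competitive epidemic networks with arbitrary pairwise survival-of-the-fittest outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ viruses competing over a directed, weighted, $m$-layer network in the deterministic Susceptible–Infected–Susceptible (SIS) model, and ask how many nodes are needed to prescribe the result of every head-to-head battle. We answer this at two levels of detail, allowing all layers to be designed with unrestricted weights. First, every positive matrix with unit diagonal is the matrix of invasion numbers of a network with $\lceil\sqrt m\rceil+3$ nodes, and almost no such matrix occurs with fewer than $\sqrt{m-1}$ nodes. Second, assign to each pair of viruses one of four outcomes: the first wins, the second wins, either can win, or they coexist. For large $m$, every such table occurs on a network with at most $21\sqrt{m/\log_2 m}$ nodes. In each two-virus battle, the assigned outcome is reached from every initial state containing both viruses, or from almost every such state when either can win. The order is optimal, since almost all tables need more than $1.41\sqrt{m/\log_2 m}$ nodes even if only local stability is prescribed. A four-step procedure produces the networks.

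## 1. Introduction

Networked SIS models describe an infection that spreads among interacting populations and leaves no immunity [1]. In their competitive form, each virus has its own network layer, and an individual carries at most one virus at a time [2–4]. The basic question is which virus survives.

For two viruses, the dynamics are monotone, and the stability of each single-virus equilibrium is governed by an invasion number [5, 6]. Ye, Anderson, Janson, Gracy and Johansson [7] studied the inverse problem. Given almost any layer, they constructed a second layer such that both single-virus equilibria are locally stable, so that either virus can win. Such local information does not settle the battle, because stable coexistence equilibria can be present as well [8]. For three or more viruses, the literature provides local stability tests and special families of equilibria [9, 10], and reductions to replicator equations for similar strains with coinfection [11].

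The design problem of [7] takes a new form when there are many viruses. Each virus has just one layer with which to face all its rivals, so the $\binom m2$ battles cannot be designed separately. This suggests a question that, to our knowledge, has not been posed: *which tables of pairwise outcomes can occur, and how many nodes does it take to produce them all?*

We prove that every table occurs, and that the required number of nodes has order $\sqrt{m/\log m}$. The upper bound controls the global dynamics of every pair, while the lower bound uses only the signs of the invasion numbers minus one. If the numerical values of the invasion numbers are prescribed instead, the answer is $\sqrt m+O(1)$. For almost all tables, both rank-one layers and the first-order perturbation method of [7] need order $m$ nodes. Unlike [7], we design all the layers and do not take one as given.

The closest analogue is in voting theory. Every tournament on $m$ candidates is a majority relation [12], and order $m/\log m$ voters are necessary and sufficient [13, 14]. Ecologists have similarly generated competitive tournaments from rankings on limiting factors [15]. Our lower bound applies Warren's theorem [16] in the manner of [17]. The idea of storing logarithmically many bits per weight is familiar from neural networks [18]. The difficulty here is to read those bits through an endemic equilibrium without creating unwanted equilibria.

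### Paper Outline

Section 2 presents the model and the problem. Section 3 states the results and the construction procedure, Section 4 gives two case studies, and Section 5 concludes. The longer proofs are in the appendices.

### Notation and Preliminaries

The spectral radius and spectral abscissa are denoted by $\rho(\cdot)$ and $\sigma(\cdot)$. For vectors, $x\le y$ and $x\ll y$ are the weak and strict entrywise inequalities, and $X=\operatorname{diag}(x)$. The entry $a_{ij}$ of an adjacency matrix is the weight of the edge from $j$ to $i$. We set
$$\Delta=\{(x,y): x,y\ge \mathbf 0,\ x+y\le\mathbf 1\},\qquad \Delta^*=\{(x,y)\in\Delta: x\neq\mathbf 0,\ y\ne\mathbf 0\}.$$

## 2. Multivirus Network Model

Let $x^k_i$ be the fraction of population $i\in\{1,\dots,n\}$ infected with virus $k\in\{1,\dots,m\}$, where $m\ge2$. With unit recovery rates, the dynamics are
$$\dot x^k=-x^k+\Big(I-\sum_{l=1}^m X^l\Big)A^kx^k. \tag{1}$$
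Throughout, a *network* is a list $A^1,\dots,A^m$ satisfying the following.

**Assumption 1.** Each $A^k$ is nonnegative and irreducible, with $\rho(A^k)>1$.

On its own, virus $k$ has a unique nonzero equilibrium $\bar x^k$. It satisfies $\mathbf 0\ll\bar x^k\ll\mathbf 1$ and attracts all nonzero initial states [1]. The *invasion number* of virus $k$ against virus $l$ is
$$R_{kl}=\rho\big((I-\bar X^l)A^k\big).$$
The *invasion matrix* $(R_{kl})$ is positive and has unit diagonal.

The *battle* between $k$ and $l$ is system (1) with all other viruses absent, and we write its state as $(x,y)=(x^k,x^l)\in\Delta$. Its equilibria are the origin, the boundary equilibria $(\bar x^k,\mathbf 0)$ and $(\mathbf 0,\bar x^l)$, and possibly some *coexistence equilibria*, which lie in $\operatorname{Int}\Delta$ [5, Lemma 3.1].

**Proposition 1** ([5, Theorem 3.10]). *The equilibrium $(\mathbf 0,\bar x^l)$ is locally exponentially stable if $R_{kl}<1$, and unstable if $R_{kl}>1$.*

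**Problem formulation.** A *table* is a matrix $\tau\in\{0,1\}^{m\times m}$ with zero diagonal. It is a *tournament* if $\tau_{kl}+\tau_{lk}=1$ for all $k\neq l$. A network *locally realizes* $\tau$ if, for all $k\ne l$, we have $R_{kl}>1$ when $\tau_{kl}=1$ and $R_{kl}<1$ when $\tau_{kl}=0$. It *globally realizes* $\tau$ if, in addition, every battle behaves as follows.

| $(\tau_{kl},\tau_{lk})$ | Outcome |
|---|---|
| $(1,0)$ | Every trajectory from $\Delta^*$ converges to $(\bar x^k,\mathbf 0)$. |
| $(0,1)$ | Every trajectory from $\Delta^*$ converges to $(\mathbf 0,\bar x^l)$. |
| $(0,0)$ | There is exactly one coexistence equilibrium, and it is unstable. Almost every trajectory converges to one of the two boundary equilibria. |
| $(1,1)$ | There is exactly one coexistence equilibrium, and it attracts $\Delta^*$. |

We seek the number of nodes needed to realize all invasion matrices, and the number needed to realize all tables.

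## 3. Main Results

### 3.1. Preliminaries on matrices, monotone systems and sign patterns

We use four known facts.

1. If $B$ is nonnegative and irreducible and $D$ is positive diagonal, then $\sigma(B-D)$ and $\rho(D^{-1}B)-1$ have the same sign [3, Proposition 1].
2. A battle preserves the order $(x,y)\preceq(x',y')\iff x\le x',\ y\ge y'$. Trajectories from $\Delta^*$ lie in $\operatorname{Int}\Delta$ at all positive times. There the system is cooperative and irreducible after the change $y\mapsto-y$ [5, Lemmas 3.2 and 3.3].
3. For a cooperative irreducible $C^1$ system on a convex open set, almost every trajectory with compact forward closure in that set approaches the set of equilibria [19, Theorem 4.1].
4. Given $N\ge v$ real polynomials of degree at most $D$ in $v$ variables, the set where none vanishes has at most $(4eDN/v)^v$ connected components [16].

Our first lemma separates the ability of a virus to invade from the state it produces when resident. It parallels the distinction between requirements and impacts in resource competition [20].

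**Lemma 1.** *Let $K$ be nonnegative and irreducible, and let $\mathbf 0\ll s\ll\mathbf 1$ satisfy $\rho(SK)=1$. There is a positive diagonal $H$ such that $A=H^{-1}KH$ satisfies Assumption 1 and has endemic equilibrium $\mathbf 1-s$. Moreover, $\rho(DA)=\rho(DK)$ for every nonnegative diagonal $D$.*

*Proof.* Take $\xi\gg\mathbf 0$ with $SK\xi=\xi$, and put $H=\operatorname{diag}(\xi_i/(1-s_i))$. Then $SA(\mathbf 1-s)=H^{-1}SK\xi=\mathbf 1-s$, which is the equilibrium equation. Also $DA=H^{-1}(DK)H$ and $\rho(A)>\rho(SA)=1$. ∎

The next lemma is a standard consequence of monotonicity; see [5, 6]. Appendix A proves it in the form needed here.

**Lemma 2.** *Consider the battle between $k$ and $l$.*

1. *If $R_{kl}>1$ and there is no coexistence equilibrium, then $(\bar x^k,\mathbf 0)$ attracts $\Delta^*$.*
2. *If $R_{kl},R_{lk}>1$ and there is exactly one coexistence equilibrium, then it attracts $\Delta^*$.*
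3. *Suppose $R_{kl},R_{lk}<1$ and there is exactly one coexistence equilibrium, at which the Jacobian has a positive eigenvalue. Then almost every trajectory converges to a boundary equilibrium.*

### 3.2. Prescribing the invasion numbers

**Theorem 1.** *Every positive $m\times m$ matrix with unit diagonal is the invasion matrix of a network with $\lceil\sqrt m\rceil+3$ nodes. The invasion matrices of networks with fewer than $\sqrt{m-1}$ nodes form a null set in the space $\mathbb R^{m(m-1)}$ of off-diagonal entries.*

The proof is in Appendix B. In particular, the two invasion numbers in the problem of [7] can both be made arbitrarily small, simultaneously for all pairs.

### 3.3. Prescribing the outcomes

Our main result shows that asymptotically fewer nodes suffice to prescribe the outcomes, including their global dynamics.

**Theorem 2.** *Let $\ell,J\ge1$ be integers, put $M=2^\ell$, and suppose $m\le J\ell M/2$. There is a strongly connected directed graph with*
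$$n=12M+2J+10$$
*nodes that has the following property. For every table $\tau$ and every $R_0>1$, there are weighted adjacency matrices $W^1,\dots,W^m$ of this graph such that*
$$A^k=R_0I+\varepsilon W^k \tag{2}$$
*globally realizes $\tau$ for all sufficiently small $\varepsilon>0$. For all large $m$, one can choose $\ell$ and $J$ so that $n\le21\sqrt{m/\log_2m}$.*

Thus the viruses can share one topology and behave identically within each population. Weak links between populations decide all the battles. The proof is in Appendix C.

**Theorem 3.** *The following hold as $m\to\infty$.*

1. *For fixed $c<\sqrt2$, the fraction of tables locally realized on at most $c\sqrt{m/\log_2m}$ nodes tends to zero. The same holds for tournaments when $c<1$.*
2. *The fraction of tables locally realized by rank-one layers on at most $m/20$ nodes tends to zero.*

The proof is in Appendix B. Together, Theorems 2 and 3 show that the optimal size is $\Theta(\sqrt{m/\log m})$, for local and global realization alike.

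**Remark 1.** Applied to $m$ layers with nearby endemic equilibria $\bar x+\delta x^k$, the first-order argument of [7] prescribes the signs of $(a^k)^\top(\delta x^k-\delta x^l)$ for certain $a^k\in\mathbb R^n$. These are quadratic polynomials in $2mn$ variables. The count proving item 2 therefore shows that this method also needs more than $m/20$ nodes for almost all tables.

### 3.4. Systematic construction procedure

For small $\varepsilon$ in (2), the total infection at a nonzero equilibrium is close to $1-1/R_0$ at every node. What remains to be determined in a battle is the share $p_\alpha$ of that infection held by virus $k$ at node $\alpha$. As $\varepsilon\to0$, the shares solve $p=T(p)$, where
$$T_\alpha(p)=\frac{(W^kp)_\alpha}{(W^kp)_\alpha+(W^l(\mathbf 1-p))_\alpha}. \tag{3}$$
We design the network as a circuit acting on the odds $q_\alpha=p_\alpha/(1-p_\alpha)$. It uses the following encoding, in which $L=2M$.

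**Lemma 3.** *Under the hypotheses of Theorem 2, fix $\tau$ and $\Gamma>1$. There are addresses $d_l\in\{0,\dots,J-1\}$ and positive numbers $P^k_{i,d}$, $Q^l_i$, for $0\le i<L$ and $0\le d<J$, depending on a parameter $\lambda$, such that for all $k,l$,*
$$g_{kl}:=\prod_{i=0}^{L-1}\frac{1+P^k_{i,d_l}Q^l_i}{1+P^l_{i,d_l}Q^l_i}\longrightarrow\Gamma^{\tau_{kl}}\qquad(\lambda\to\infty). \tag{4}$$

The invader $k$ stores its row of the table in $P^k$. The resident $l$ reads its own entry using $d_l$ and $Q^l$. The explicit numbers are given in Appendix C.

**Step 1 (encoding).** Put $\phi_k=1+k/(4m)$ and $\chi_{kl}=\cos(\phi_k-\phi_l)$, so that $0.9<\chi_{kl}<1$ for $k\neq l$. Choose $\eta\in(0,1/4)$ with
$$(1-2\eta)\frac{2+\chi_{kl}}{1+2\chi_{kl}}>1\qquad\text{for all }k\ne l. \tag{5}$$
Apply Lemma 3 with $\Gamma=1+7/\eta$. Set $B^k_i=P^k_{i,d_k}Q^k_i$, and set $P^k_{i,d}=1$ for $d\notin\{0,\dots,J-1\}$.

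**Step 2 (lookup module).** The module has $3L+J$ nodes: $u_0,\dots,u_L$, $v_0,\dots,v_{L+J-2}$ and $w_0,\dots,w_{L-1}$. Its input is $u_0$ and its output is $u_L$. The edge $\beta\to\alpha$ has weight $W^k_{\alpha\beta}=K^k_{\alpha\beta}h^k_\beta/h^k_\alpha$. The edges and their values of $K^k$, for $0\le i<L$ and all $j$, are as follows, where $\Lambda>1$.

| Edge | $K^k$ |
|---|---|
| $u_i\to v_j$ | $\Lambda^{-(j-i)^2}$ |
| $v_j\to w_i$ | $\Lambda^{-(j-i)^2}P^k_{i,j-i}/B^k_i$ |
| $u_i\to u_{i+1}$ | $1$ |
| $w_i\to u_{i+1}$ | $B^k_i$ |

The scaling factors are
$$h^k(u_i)=h^k(w_i)=\Lambda^{-2d_ki}\quad(i<L),\qquad h^k(u_L)=1,\qquad h^k(v_j)=\Lambda^{2d_kj}.$$
For large $\Lambda$, a resident $l$ effectively leaves open only the routes $u_i\to v_{i+d_l}\to w_i$.

**Step 3 (closing the loop).** Take two branches, labelled $+$ and $-$. Each consists of a copy of the module and three nodes $\mathsf a,\mathsf b,\mathsf c$. Add four shared nodes $\mathsf d,\mathsf e,\mathsf f,\mathsf o$, and the following edges, where $\Omega>1$ and upper signs refer to branch $+$.

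| Edges | Weights in $W^k$ |
|---|---|
| $\mathsf o\to u_0$, $\ u_0\to\mathsf a$, $\ u_L\to\mathsf b$ | each $\Omega^{\mp k}$ |
| $\mathsf a\to\mathsf c$, $\ \mathsf b\to\mathsf c$ | $(1-\eta)\Omega^{\pm2k}$, $\ \eta\,\Omega^{\pm2k}$ |
| $\mathsf c\to\mathsf d$ | $1$ |
| $\mathsf d\to\mathsf e$, $\ \mathsf d\to\mathsf f$ | $\sin\phi_k$, $\ \cos\phi_k$ |
| $\mathsf e\to\mathsf o$, $\ \mathsf f\to\mathsf o$ | $\cot\phi_k$, $\ \tan\phi_k$ |

The graph is strongly connected and has $2(3L+J+3)+4=12M+2J+10$ nodes.

**Step 4 (scales).** Take $\lambda$, $\Lambda$, $\Omega$ and $1/\varepsilon$ sufficiently large, in that order.

## 4. Case Studies

### 4.1. Three viruses with cyclic dominance

Small tables can be realized by hand. Let
$$A^1=\frac4{25}\begin{bmatrix}2\\3\\1\end{bmatrix}\begin{bmatrix}6&1&3\end{bmatrix},$$
and obtain $A^2$ and $A^3$ by successively relabelling the nodes $1\to2\to3\to1$. Then $\bar x^1=[2/3,\,3/4,\,1/2]^\top$. The spectral radius of a nonnegative rank-one matrix is its trace, so
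$$R_{12}=R_{23}=R_{31}=1.24,\qquad R_{21}=R_{32}=R_{13}=0.88.$$

At a coexistence equilibrium of viruses 1 and 2, the susceptible fractions $s$ would satisfy $\operatorname{tr}(SA^1)=\operatorname{tr}(SA^2)=1$, which forces $s_1=s_2$. But the equilibrium equations give $1/s_1=1+2a+b$ and $1/s_2=1+3a+2b$ for some $a,b>0$. Hence there is no such equilibrium. By Lemma 2 and symmetry, virus 1 always beats virus 2, virus 2 always beats virus 3, and virus 3 always beats virus 1.

### 4.2. A large family of viruses

For $m=10^6$, Theorem 1 realizes every invasion matrix on 1003 nodes, and almost every such matrix needs at least 1000. Theorem 2, with $\ell=8$ and $J=977$, globally realizes every table on 5036 nodes. Its logarithmic saving outweighs its larger constant only for extremely large $m$. At moderate sizes, its advantage is the control of the global dynamics.

## 5. Conclusion

On directed networks with unrestricted weights, the pairwise outcomes of SIS competition can be prescribed freely. Prescribing all invasion numbers takes $\sqrt m+O(1)$ nodes, and prescribing all outcomes takes $\Theta(\sqrt{m/\log m})$ nodes.

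We have not determined the sharp constant in the second result. Our weights span many orders of magnitude, and the optimal size with weights in a fixed range is open. We also make no claim about global dynamics when three or more viruses are present at once.

## Appendix A. Proof of Lemma 2

Suppose $R_{kl}>1$, and consider a trajectory from $\Delta^*$. Comparison with the single-virus systems gives $\limsup x\le\bar x^k$ and $\limsup y\le\bar x^l$.

Choose $y^+=(1+\mu)\bar x^l\ll\mathbf 1$, with $\mu>0$ so small that $\rho((I-Y^+)A^k)>1$. Let $\psi\gg\mathbf 0$ be the corresponding Perron vector. For small $\delta>0$, we have $\dot x\gg\mathbf 0$ and $\dot y\ll\mathbf 0$ at $(\delta\psi,y^+)$. The trajectory from this point therefore increases, in the order $\preceq$, to an equilibrium $E$ with positive $x$-component. If $\delta$ is small enough, the original trajectory lies above $(\delta\psi,y^+)$ at some time. Thus all its limit points lie above $E$.

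In item 1, necessarily $E=(\bar x^k,\mathbf 0)$, and convergence follows from $\limsup x\le\bar x^k$. In item 2, the symmetric argument gives an equilibrium $E'$ with positive $y$-component lying above all limit points. Since $E\preceq E'$, both are coexistence equilibria, and hence they coincide.

For item 3, consider a trajectory in $\operatorname{Int}\Delta$ attracted to neither boundary equilibrium. Its limit set excludes the origin, because $u^\top x+v^\top y$ increases near the origin when $u,v$ are left Perron vectors of $A^k,A^l$. It also excludes points with exactly one virus present, since these lie in the relatively open basins of the boundary equilibria.

The limit set is therefore an invariant subset of $\Delta^*$, and so lies in $\operatorname{Int}\Delta$. By fact 3 of Section 3.1, all such trajectories outside a null set converge to the coexistence equilibrium. Those that do converge to it also form a null set, by the centre-stable manifold theorem. ∎

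## Appendix B. Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Put $N=\lceil\sqrt m\rceil+1$, and use nodes $1,\dots,N$ together with two hubs $h_+,h_-$. Since $N(N-1)\ge m$, each virus $l$ can be given its own ordered pair $(i_l,j_l)$ of distinct non-hub nodes. For $r\in(0,\infty)^m$ and $\Lambda>1$, let the irreducible matrix $K(r)$ have the following edges:

- $i_l\to j_l$ with weight $(2r_l)^3$, for each $l$;
- $h_\pm\to i$ with weight $\Lambda^{\mp2i}$, and $i\to h_\pm$ with weight $\Lambda^{\pm2i}$, for each $i$.

For virus $l$, let $h$ be the hub with the sign of $j_l-i_l$. Define $s^l$ to equal $1/2$ at $h$, to equal $\Lambda^{-|j_l-i_l|}/2$ at $i_l$ and $j_l$, and to equal $\zeta\in[0,1)$ elsewhere. Put $F_l(r)=\rho(S^lK(r))$.

When $\zeta=0$, only the block on $\{h,i_l,j_l\}$ contributes to $F_l$. The cycle $h\to i_l\to j_l\to h$ has weight product $r_l^3$, and every other simple cycle in the block has product $O(\Lambda^{-1})$. The block thus has characteristic polynomial $z^3-O(\Lambda^{-1})z-r_l^3-O(\Lambda^{-1})$, uniformly for $r$ in compact sets.

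Take a compact box in $(0,\infty)^m$ whose interior contains every row $b^k$ of the target matrix. By choosing $\Lambda$ large and then $\zeta>0$ small, we make $F$ as close as we wish to the identity on this box. Then each map $r\mapsto r-F(r)+b^k$ sends the box into itself. Brouwer's theorem gives $r^k$ with $F(r^k)=b^k$.

In particular, $\rho(S^kK(r^k))=1$. Lemma 1 supplies a layer $A^k$ with $\bar x^k=\mathbf 1-s^k$ and $R_{kl}=\rho(S^lK(r^k))=b^k_l$, as required.

For the converse, the map from layers to invasion numbers is semialgebraic. Its image has dimension at most $mn^2$, which is less than $m(m-1)$ when $n<\sqrt{m-1}$. ∎

**Proof of Theorem 3.** Put $n=\lfloor c\sqrt{m/\log_2m}\rfloor$. We count the strict sign patterns of $\rho(S^lA^k)-1$, $k\ne l$, over arbitrary nonnegative $n\times n$ matrices $A^k$ and nonnegative vectors $s^l$. This includes all tables locally realized on at most $n$ nodes, by padding with zeros.

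Write each entry of $A^k$ and $s^l$ as the square of a real variable. The $m(m-1)$ polynomials $\det(I-S^lA^k)$ are nonzero and have degree at most $4n$ in $mn(n+1)$ variables. Each strict pattern occurs on an open set, and hence at a point where none of these polynomials vanishes.

The spectral radius of a nonnegative matrix is an eigenvalue. So the pattern is constant on each connected component of the set of such points. Warren's theorem bounds the number of patterns by
$$(16em/n)^{mn(n+1)}=2^{(c^2/2+o(1))m^2}.$$
There are $2^{m(m-1)}$ tables and $2^{m(m-1)/2}$ tournaments, which proves item 1.

For rank-one layers, $R_{kl}-1=\sum_i s^l_ia^k_{ii}-1$ is quadratic in $2mn$ variables. With $n=\lfloor m/20\rfloor$, Warren's bound is at most $(4em/n)^{2mn}$, which is below $2^{0.78m^2}$ for large $m$. This proves item 2. ∎

## Appendix C. Proof of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Identify $\{0,\dots,M-1\}$ with the binary words of length $\ell$, and write $[a]_j$ for the $j$th digit of $a$. We first claim that, for a permutation $\pi$ of these words, the digits $[\pi(a)]_j$ can be prescribed arbitrarily on the $\ell M/2$ pairs $(a,j)$ with $[a]_j=0$. The argument is a recursion of the kind used in switching networks [21].

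The case $\ell=0$ is trivial. By induction, choose permutations $\pi_0,\pi_1$ of the words of length $\ell-1$ that meet the prescriptions with $j<\ell$ for words ending in $0$ and in $1$, respectively. Define $\pi(a',0)$ by appending the prescribed last digit to $\pi_0(a')$. Define $\pi(a',1)$ to be the extension of $\pi_1(a')$ not yet used. This proves the claim.

Give each virus $l$ a distinct triple $(d_l,a_l,j_l)$ with $0\le d_l<J$ and $[a_l]_{j_l}=0$. For each $k$ and $d$, choose $\pi^{k,d}$ so that
$$[\pi^{k,d}(a_l)]_{j_l}=\tau_{kl}\qquad\text{whenever }d_l=d.$$
For $0\le i<M$, put $b=(\pi^{k,d})^{-1}(i)$ and
$$P^k_{i,d}=\lambda^{-2b},\quad P^k_{M+i,d}=\lambda^{2b},\quad Q^l_i=\Gamma^{[i]_{j_l}}\lambda^{1+2a_l},\quad Q^l_{M+i}=\Gamma^{[i]_{j_l}}\lambda^{1-2a_l}.$$
With $\gamma_b=\Gamma^{[\pi^{k,d_l}(b)]_{j_l}}$, the numerator in (4) is
$$\prod_{b=0}^{M-1}\big(1+\gamma_b\lambda^{1+2(a_l-b)}\big)\big(1+\gamma_b\lambda^{1-2(a_l-b)}\big).$$
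For $b\ne a_l$, exactly one of the two exponents is positive. For $b=a_l$, both are. Since $\pi^{k,d_l}$ is a permutation, $\prod_b\gamma_b=\Gamma^{M/2}$. The numerator is therefore asymptotic to $\lambda^{c_l}\Gamma^{M/2+\tau_{kl}}$, with $c_l$ independent of $k$. The denominator is the case $k=l$, and $\tau_{ll}=0$. ∎

We next study the module. The map (3) is smooth on the closed unit cube and nondecreasing in each coordinate. A *solution of the module* satisfies $p_\alpha=T_\alpha(p)$ for $\alpha\ne u_0$, with the input held fixed. One exists by Brouwer's theorem. Its *gain* is the ratio of output odds to input odds. Its *internal Jacobian* is $DT$ restricted to the module nodes other than $u_0$.

**Lemma 4.** *Let $\kappa>0$. If $\lambda$ and then $\Lambda$ are large enough, there is $q_0>0$ such that the following hold for all $k\neq l$ and all input odds $q\in[0,q_0]$. The module has exactly one solution, its internal Jacobian has spectral radius below one, and its gain $G(q)$ is smooth, with $|G(0)-\Gamma^{\tau_{kl}}|<\kappa$.*

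Exchanging $k$ and $l$ inverts all odds. Hence the same statements hold for $q\in[1/q_0,\infty]$, with $1/G$ smooth in $1/q$ and $|1/G(\infty)-\Gamma^{\tau_{lk}}|<\kappa$.

*Proof.* Fix $\lambda$ so that the errors in (4) are below $\kappa/2$. Put $r_\alpha=q_\alpha h^k_\alpha/h^l_\alpha$, which equals $q_\alpha$ at the input and at the output. The module equations become
$$r_\alpha=\frac{\sum_\beta K^k_{\alpha\beta}\,\xi_\beta r_\beta}{\sum_\beta K^l_{\alpha\beta}\,\xi_\beta},\qquad \xi_\beta=\Big(\frac1{h^l_\beta}+\frac{r_\beta}{h^k_\beta}\Big)^{-1}. \tag{6}$$
The right side is nondecreasing in each $r_\beta$.

*Step 1: linearization.* To linearize at $r=\mathbf 0$, replace $\xi$ by $h^l$. Completing the square shows that, in the rows for $v_j$ and $w_i$, the dependence on $\Lambda$ is through the factors $\Lambda^{-(j-i-d_l)^2}$. As $\Lambda\to\infty$, the linear equations therefore converge to equations containing
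$$r(v_{i+d_l})=r(u_i),\qquad r(w_i)=\frac{P^k_{i,d_l}Q^l_i}{B^k_i}\,r(v_{i+d_l}),\qquad r(u_{i+1})=\frac{r(u_i)+B^k_ir(w_i)}{1+B^l_i}.$$
Each remaining $v_j$ copies $u_0$ or $u_{L-1}$ and influences no node in the limit. The limiting internal Jacobian is nilpotent, and the limiting gain is $g_{kl}$. For large $\Lambda$, the spectral radius at $r=\mathbf 0$ is thus below one, and the linear gain is within $\kappa$ of $\Gamma^{\tau_{kl}}$.

*Step 2: with zero input, the only solution is zero.* A share equal to one forces the same at all in-neighbours. Since every node is reachable from $u_0$, all $r_\alpha$ are finite.

Let $C\ge1$ bound all ratios $K^k_{\alpha\beta}/K^l_{\alpha\beta}$; these do not depend on $\Lambda$. Put $\mu=3C^2$ and $\theta=\max_{1\le i\le L}r(u_i)/\mu^i$. If $\theta=0$, the whole solution vanishes, so suppose $\theta>0$.

Set $\hat r(u_i)=\theta\mu^i$ for $0\le i<L$, and compute first $\hat r(v_j)$ and then $\hat r(w_i)$ from (6). By monotonicity, $r\le\hat r$ at these nodes. In the rest of this step, $\xi$ is evaluated at $\hat r$, and implied constants are independent of $\theta$ and $\Lambda$.

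Each $\hat r(v_j)$ is an average of the $\hat r(u_i)$, and so lies in $[\theta,\theta\mu^L]$. At the nodes $u_i$ and $v_j$, it follows that $\xi_\beta\asymp\min(h^l_\beta,h^k_\beta/\theta)$. List $d_k,d_l$ as $d_-\le d_+$, with corresponding coefficients $c_\pm\in\{1/\theta,1\}$. Then
$$\xi(u_i)\asymp\min_\pm c_\pm\Lambda^{-2d_\pm i},\qquad \xi(v_j)\asymp\min_\pm c_\pm\Lambda^{2d_\pm j}.$$
If $c_+\le c_-$, the first minimum is always attained by $+$, and we put $d=d_+$. Otherwise the second minimum is always attained by $-$, and we put $d=d_-$. In both cases,
$$\xi(u_{i+1})/\xi(u_i)=O(\Lambda^{-2d}),\qquad \xi(v_{j+1})/\xi(v_j)=O(\Lambda^{2d}).$$

Now $\hat r(w_i)$ is at most $C$ times the average of the $\hat r(v_j)$ with weights proportional to $K^l_{w_iv_j}\xi(v_j)$. The ratio of the weight of $j+1$ to that of $j$ is $O(\Lambda^{2d-2(j-i)-1})$. Hence the indices $j>i+d$ carry total weight $O(\Lambda^{-1})$.

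For $j\le i+d$, consider the average defining $\hat r(v_j)$. The ratio of the weight of $u_{i'+1}$ to that of $u_{i'}$ is $O(\Lambda^{2(j-i')-1-2d})$. Hence the indices $i'>i$ carry total weight $O(\Lambda^{-1})$.

For large $\Lambda$, uniformly in $\theta$, we obtain $\hat r(w_i)\le C\theta(\mu^i+O(\Lambda^{-1}))\le2C\theta\mu^i$. Therefore
$$r(u_{i+1})\le C\max\{\hat r(u_i),\hat r(w_i)\}\le2C^2\theta\mu^i<\theta\mu^{i+1}$$
for every $i$. This contradicts the definition of $\theta$.

*Step 3: small inputs.* Fix $\Lambda$. By Step 2 and compactness of the cube, all solutions tend to zero as the input does. Step 1 and the implicit function theorem give the remaining assertions. ∎

**Proof of Theorem 2.** Fix $k>l$, and put $\omega=\Omega^{k-l}\ge\Omega$ and $\chi=\chi_{kl}$. Let $q$ denote the odds at $\mathsf o$. Below, $\approx$ denotes an error that can be made arbitrarily small by taking $\kappa$ small and then $\Omega$ large. There are finitely many pairs, so one choice serves them all.

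*Step 1: the two branches.* A node with a single in-neighbour and weights $c_k,c_l$ multiplies the odds by $c_k/c_l$. Averaging two shares with odds $z$ and $Gz$, using weights $1-\eta$ and $\eta$, gives odds $zH(G,z)$, where
$$H(G,z)=\frac{(1-\eta)(1+Gz)+\eta G(1+z)}{(1-\eta)(1+Gz)+\eta(1+z)}.$$
This is a weighted mean of $1$ and $G$. For $z\le1$, the weight on $G$ is at most $2\eta$, so $H\ge1-2\eta$ for every $G>0$. Also $H(1,0)=1$ and $H(\Gamma,0)=8$.

In branch $\pm$, the module receives odds $q\omega^{\mp1}$. If its gain is $G$, then node $\mathsf c$ has odds $qG_\pm$, where $G_\pm=H(G,q\omega^{\mp2})$. Lemma 4 and the symmetry between $k$ and $l$ give:

- **(a)** For $q\le4$, branch $+$ has a unique solution, and $G_+\approx8^{\tau_{kl}}$ in $C^1$. For $q\ge1/4$, branch $-$ has a unique solution, and $G_-\approx8^{-\tau_{lk}}$ in $C^1$ as a function of $1/q$.
- **(b)** If $\tau_{lk}=0$, every solution satisfies $G_+\ge1-2\eta$, for all $q\in(0,\infty)$. Symmetrically, if $\tau_{kl}=0$, then $1/G_-\ge1-2\eta$.

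To see (b), use the bound on $H$ when $q\le\omega^2$. When $q\ge\omega^2$, the module input is at least $\omega$, so $G\approx1$.

*Step 2: fixed points of $T$.* By strong connectivity, every fixed point other than $\mathbf 0$ and $\mathbf 1$ lies in $(0,1)^n$. Node $\mathsf d$ averages the two branch shares, so its odds are
$$q_{\mathsf d}=q\,\frac{G_++G_-+2G_+G_-q}{2+(G_++G_-)q}. \tag{7}$$
Define $f_c(z)=z(c+z)/(1+cz)$. Substituting the trigonometric weights into (3) shows that the odds returned to $\mathsf o$ are $f_\chi(q_{\mathsf d})$. The ratio $f_\chi(z)/z$ increases from $\chi$ to $1/\chi$.

There is no interior fixed point with $q\ge4$:

- If $\tau_{lk}=0$, then (a) and (b) give $q_{\mathsf d}\ge(1-2\eta)q\ge2$. By (5), $f_\chi(q_{\mathsf d})>q$.
- If $\tau_{lk}=1$, then $G_-\le1/4$. Since $1-p_{\mathsf d}\ge\frac12(1+qG_-)^{-1}$, we have $q_{\mathsf d}\le1+2qG_-\le3q/4$. Hence $f_\chi(q_{\mathsf d})\le3q/(4\chi)<q$.

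By symmetry, there is none with $q\le1/4$.

On $[1/4,4]$, the return map $q\mapsto f_\chi(q_{\mathsf d})$ is single-valued. It is $C^1$-close to the map obtained by putting $G_+=8^{\tau_{kl}}$ and $G_-=8^{-\tau_{lk}}$ in (7). We examine this limiting map for each value of $(\tau_{kl},\tau_{lk})$.

- For $(1,0)$, we have $q_{\mathsf d}/q=(9+16q)/(2+9q)\ge16/9$. Since $\chi>0.9$, there is no fixed point. The case $(0,1)$ is symmetric.
- For $(0,0)$, the map is $f_\chi$. Its only fixed point is $1$, with slope $2/(1+\chi)>1$.
- For $(1,1)$, the map is $f_\chi\circ f_\nu$ with $\nu=65/16$. For $q>1$, we have $f_\nu(q)<q$, and since $\nu\chi>1$,
$$\frac{f_\chi(f_\nu(q))}q\le\frac{(\nu+q)(\chi+q)}{(1+\nu q)(1+\chi q)}<1.$$
The inequalities reverse for $q<1$. The only fixed point is $1$, with slope $4/((1+\nu)(1+\chi))<1$.

The number of fixed points, and the comparison of their slopes with one, persist under small $C^1$ perturbations. Thus $T$ has no interior fixed point if $\tau_{kl}\ne\tau_{lk}$, and exactly one, $p^*$, otherwise.

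*Step 3: Jacobians.* At any fixed point, delete the row and column of $\mathsf o$ from $DT$ to obtain a nonnegative matrix $N$. After reordering, $N$ is block triangular, and its only nonzero diagonal blocks are the internal Jacobians of the modules. Lemma 4 applies to both, so $\rho(N)<1$. Taking a Schur complement gives
$$\det(I-DT)=\det(I-N)\,(1-\gamma),\qquad\det(I-N)>0, \tag{8}$$
where $\gamma$ is the slope of the return map.

At $p=\mathbf 0$, both branches have linear gain $\approx8^{\tau_{kl}}$, so $\gamma\approx\chi\,8^{\tau_{kl}}$. If $\tau_{kl}=1$, then (8) is negative, and $\rho(DT(\mathbf 0))>1$. If $\tau_{kl}=0$, then all leading principal minors of $I-DT(\mathbf 0)$ are positive when $\mathsf o$ is ordered last. It is then a nonsingular $M$-matrix, and $\rho(DT(\mathbf 0))<1$. The symmetric statements hold at $p=\mathbf 1$.

In particular, all fixed points are nondegenerate, and $\det(I-DT(p^*))<0$ in case $(0,0)$.

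*Step 4: the SIS dynamics.* The layers (2) satisfy Assumption 1. In the coordinates $z_i=x_i+y_i$ and $p_i=x_i/z_i$, the battle is $\dot z=F$, $\dot p=\varepsilon\Psi$, where
$$F_i=-z_i+(1-z_i)\big[R_0z_i+\varepsilon(W^kx+W^ly)_i\big],$$
$$\Psi_i=\frac{1-z_i}{z_i}\big[(1-p_i)(W^kx)_i-p_i(W^ly)_i\big].$$
At a nonzero equilibrium, $z\gg\mathbf 0$. The equation $F=\mathbf 0$ gives first $z_i\ge z^*:=1-1/R_0$, and then $z_i=z^*+O(\varepsilon)$.

At $\varepsilon=0$ and $z=z^*\mathbf 1$, we have
$$\partial_zF=(1-R_0)I,\qquad\partial_pF=0,\qquad\Psi_i=\frac{c_i(p)}{R_0}\big(T_i(p)-p_i\big),$$
where $c_i(p)>0$ is the denominator in (3). By nondegeneracy, the implicit function theorem and compactness, the nonzero equilibria for small $\varepsilon$ correspond one-to-one to the fixed points of $T$. The fixed points $\mathbf 0$ and $\mathbf 1$ give the boundary equilibria, and $p^*$, when present, gives the only coexistence equilibrium.

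If $\mathcal J$ is the Jacobian at that coexistence equilibrium, then $\det(-\mathcal J)$ has the sign of $\det(I-DT(p^*))$. In case $(0,0)$ this is negative, so $\mathcal J$ has a positive eigenvalue.

The equilibrium equation for virus $l$ gives $(I-\bar X^l)^{-1}=R_0I+\varepsilon C_\varepsilon$, where
$$C_\varepsilon=\operatorname{diag}\big((W^l\bar x^l)_i/\bar x^l_i\big)\longrightarrow\operatorname{diag}(W^l\mathbf 1).$$
Using fact 1 of Section 3.1 twice, $R_{kl}-1$ has the sign of $\sigma(W^k-C_\varepsilon)$, and hence of $\rho(C_\varepsilon^{-1}W^k)-1$. Since $C_\varepsilon^{-1}W^k\to DT(\mathbf 0)$, this is the prescribed sign for small $\varepsilon$. The same applies to $R_{lk}$. Lemma 2 now gives global realization.

*Step 5: size.* Put $M_0=\sqrt{2m/(3\log_2m)}$. Choose $M=2^\ell$ within a factor $\sqrt2$ of $M_0$, and put $J=\lceil2m/(\ell M)\rceil$. Then $\ell\sim\frac12\log_2m$, and
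$$n=(12+o(1))\Big(M+\frac{M_0^2}M\Big)\le(12\sqrt3+o(1))\sqrt{\frac m{\log_2m}}.$$
Since $12\sqrt3<21$, the proof is complete. ∎
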